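Claude

*Autonomous unpublished manuscript*

Mathematics

# On Crossings of Beta Kernels and Quantile Recovery: No Linear Bound for Fractional Ranks

**ABSTRACT.** A linear combination of $m$ beta kernels with integer parameters is known to change sign at most $2m-2$ times. It is shown that no linear bound holds for real parameters. For large $m$ there can be $c\,m\,\alpha(m)$ sign changes, where $c>0$ is absolute and $\alpha$ is the inverse Ackermann function. Consequently, in two variables, a trinomial and a polynomial with $m$ terms can have superlinearly many nondegenerate common positive zeros, so Kushnirenko's bound fails by an unbounded factor already in the plane. The result is applied to exact recovery of a distribution whose density lies between 1 and 2 on its supporting interval. In this class, $m$ expected order statistics determine only histograms with at most $2m-2$ bins, while fractional ranks allow superlinearly many bins. The order $m\,\alpha(m)$ is proved to be exact for the stable sign changes of sums of the two-term blocks used in the construction. The general upper bound remains $O(m^3)$.

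**Key words:** quantile function, transformed moments, fractional order statistics, fewnomials, Davenport–Schinzel sequences

Let $F$ be a distribution function with finite mean and quantile function $Q$. For an integer $n\ge1$ and a real rank $r\in[1,n]$, put

$$\mu_{r:n}(F)=\int_0^1 Q(t)\,\beta(t;r,n-r+1)\,dt, \tag{1}$$

where $\beta(\cdot\,;p,q)$ is the beta density. For integer $r$, this is the expected $r$-th order statistic of a sample of size $n$.

Sborshchikovi [1] approximates $Q$ by linear combinations of the transformed moments $\int xF^j(x)\,dF(x)$; see also [2]. The resulting approximant is (1) with the rank rounded to an integer. Without rounding, (1) is the mean of a fractional order statistic [3], and it is the functional underlying the Harrell–Davis estimator [4].

What can be recovered from $m$ of the numbers (1) depends on the oscillation of the functions

$$f(x)=\sum_{i=1}^m c_i\,x^{a_i}(1-x)^{b_i},\qquad 0<x<1. \tag{2}$$

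We call a nonzero summand of (2) a *kernel*. Let $Z(m)$ be the largest number of sign changes of (2) over all real $a_i,b_i,c_i$.

For integer exponents there are at most $2m-2$ sign changes, by an argument of Avendaño [5]. The substitution $x=z/(1+z)$ turns $f$, up to a positive factor, into a polynomial built by adding $m$ monomials and repeatedly multiplying by $1+z$. Each monomial after the first adds at most two sign changes to the coefficient sequence, and the multiplications add none. Descartes' rule then gives the bound. The same bound holds for combinations of $m$ normal densities with arbitrary real parameters [6].

For real exponents, (2) is a basic problem in the theory of fewnomials, because counting the positive solutions of a trinomial equation and an $m$-term equation in two variables reduces to it. Kushnirenko's conjecture predicted at most $2(m-1)$ nondegenerate solutions. Haas [7] found five for $m=3$. Li, Rojas and Wang [8] showed that five is the maximum in that case, and proved the general bound $2^m-2$. Koiran, Portier and Tavenas [9] proved $Z(m)=O(m^3)$, and the bound was later improved, remaining cubic [10]. As far as we know, all earlier lower bounds are linear in $m$, and it was undecided whether $Z(m)=O(m)$.

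This note answers that question in the negative. The key observation is that, in logarithmic coordinates, two kernels with a small fractional exponent imitate an arbitrary line segment. Reading signs from dominant terms in such coordinates is the familiar principle behind Viro's patchworking. The superlinear growth comes from the following known results.

Let $\lambda_s(n)$ be the greatest length of a sequence on $n$ symbols with no equal neighbours and no alternating subsequence $u,v,u,v,\dots$ of length $s+2$. Then

$$\lambda_2(n)=2n-1,\qquad \lambda_3(n)=\Theta(n\,\alpha(n)),\qquad \lambda_s(n)=O_s(n\log^* n). \tag{3}$$

The middle relation is due to Hart and Sharir [11]; see [12] for all three. Here $\log^*$ is the iterated logarithm. The inverse Ackermann function $\alpha$ is nondecreasing, tends to infinity, and satisfies $\alpha(n^2)=O(\alpha(n))$.

Wiernik and Sharir [13] proved that the envelope of $n$ line segments can have order $n\,\alpha(n)$ pieces. We state their theorem for upper envelopes, with one point chosen inside each piece.

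**(WS)** *There is $c_0>0$ such that for every $n$ there exist affine functions $\ell_1,\dots,\ell_n$, compact intervals $I_1,\dots,I_n$ and points $s_1<\dots<s_M$, with $M\ge c_0\,n\,\alpha(n)$, having the following properties. No $s_k$ is an endpoint of any $I_i$. The maximum of $\ell_i(s_k)$ over $\{i:s_k\in I_i\}$ is attained at exactly one index $i_k$. Finally, $i_k\ne i_{k+1}$ for all $k<M$.*

Below, $c$ and $C$ denote positive absolute constants whose values may vary.

## Results

For $b'\ge b+1$, define the *window*

$$w(x;b,b')=(1-x)^b-(1-x)^{b'}.$$

The following lemma converts a family of segments into a function of the form (2).

**Lemma 1.** *Let $\ell_i(s)=h_i-a_is$ and $I_i=[u_i,v_i]$, where $0<u_i<v_i$ and $i=1,\dots,n$. Let $s_1<\dots<s_M$. Suppose that each $s_k$ is interior to some $I_{i_k}$ and that*

$$\ell_i(s_k)-\operatorname{dist}(s_k,I_i)<\ell_{i_k}(s_k)\qquad\text{for all } i\ne i_k. \tag{4}$$

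*For large $T$, choose any $b_i\in[e^{Tu_i},e^{Tu_i}+1]$ and $b_i'\in[e^{Tv_i},e^{Tv_i}+1]$, and put*

$$\psi_i(x)=e^{Th_i}x^{a_i}w(x;b_i,b_i'),\qquad x_k=e^{-Ts_k}.$$

*Then $\psi_i>0$ on $(0,1)$, and $\psi_i(x_k)/\psi_{i_k}(x_k)\to0$ as $T\to\infty$ whenever $i\ne i_k$.*

**Proof.** Fix $s>0$, and write $x=e^{-Ts}$ and $w_i=w(x;b_i,b_i')$. Clearly $0<w_i\le1$. If $s>v_i$, Bernoulli's inequality gives

$$w_i\le1-(1-x)^{b_i'}\le b_i'x\le2e^{-T(s-v_i)}.$$

If $s<u_i$, then

$$w_i\le e^{-b_ix}\le(b_ix)^{-1}\le e^{-T(u_i-s)}.$$

If $u_i<s<v_i$, then $b_ix\to0$ and $b_i'x\to\infty$, so $w_i\to1$.

Since $e^{Th_i}x^{a_i}=e^{T\ell_i(s)}$, we obtain

$$\psi_i(x_k)\le2e^{T\{\ell_i(s_k)-\operatorname{dist}(s_k,I_i)\}},\qquad \psi_{i_k}(x_k)=(1+o(1))\,e^{T\ell_{i_k}(s_k)}.$$

The assertion follows from (4). ∎

**Theorem 1.** *For all sufficiently large $m$,*

$$Z(m)\ge c\,m\,\alpha(m).$$

*In particular, $Z(m)/m\to\infty$.*

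*More precisely, for such $m$ and every $\delta\in(0,1)$, some function (2) with at most $m$ terms has at least $c\,m\,\alpha(m)$ simple zeros in $(0,1)$. Its exponents $a_i$ are rational numbers in $(0,\delta)$, and $b_i\ge1$. One may require either that all $b_i$ be integers or that all $a_i+b_i$ be integers.*

**Proof.** Take the configuration (WS) with $n=\lfloor m/2\rfloor$, translated so that all intervals lie in $(0,\infty)$. Let $\eta>0$ be the least distance between a point $s_k$ and an endpoint of an interval.

The indices $i_k$ are defined by finitely many strict inequalities. They are therefore unchanged by each of the following operations:

1. Perturb the slopes slightly, making them rational.
2. Subtract a common linear function with rational slope, making all slopes negative.
3. Multiply all the $\ell_i$ by a small positive rational number.

After these operations we may assume that

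$$\ell_i(s)=h_i-a_is,\qquad a_i\in\mathbb Q\cap(0,\delta),\qquad |\ell_i(s_k)|<\eta/2\quad\text{for all } i,k.$$

Let us check (4) for $i\ne i_k$. If $s_k\in I_i$, it is the defining property of $i_k$. If $s_k\notin I_i$, its left side is less than $\eta/2-\eta=-\eta/2$, while its right side is greater than $-\eta/2$.

Next choose independent fair signs $\varepsilon_1,\dots,\varepsilon_n$. Since $i_k\ne i_{k+1}$, the signs $\varepsilon_{i_k}$ and $\varepsilon_{i_{k+1}}$ differ with probability $1/2$. Hence some choice gives at least $(M-1)/2$ changes in the sequence $\varepsilon_{i_1},\dots,\varepsilon_{i_M}$. Fix that choice and put

$$f(x)=\sum_{i=1}^n\varepsilon_i\psi_i(x)=\sum_{i=1}^n\varepsilon_ie^{Th_i}x^{a_i}\big\{(1-x)^{b_i}-(1-x)^{b_i'}\big\}. \tag{5}$$

This is a sum of $2n\le m$ kernels. The exponents $b_i,b_i'$ range over intervals of length one, so they can be taken in $\mathbb Z$, or in $\mathbb Z-a_i$.

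By Lemma 1, for large $T$ the sign of $f(x_k)$ is $\varepsilon_{i_k}$ for every $k$. Since $x_1>\dots>x_M$, the function $f$ has at least $(M-1)/2\ge c\,m\,\alpha(m)$ sign changes.

It remains to make the zeros simple. Let $\kappa$ be one of the kernels in (5). The critical values of $f/\kappa$ form a set of measure zero. Thus there are arbitrarily small $\theta$ for which all zeros of $f-\theta\kappa$ are simple. For small $\theta$, the signs at the points $x_k$ are unchanged. ∎

Theorem 1 gives polynomial systems with ordinary integer exponents. A solution is called nondegenerate if the Jacobian of the system does not vanish there.

**Theorem 2.** *Consider the system*

$$x^q+y-1=0,\qquad P(x,y)=0, \tag{6}$$

*where $q$ is a positive integer and $P$ is a real polynomial with at most $m$ terms.*

(i) *For every sufficiently large $m$, there are $q$ and $P$ such that (6) has at least $c\,m\,\alpha(m)$ nondegenerate solutions with $x,y>0$.*

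(ii) *For every $K>0$, there is a fixed $q$ such that, for all sufficiently large $m$, some $P$ gives at least $Km$ such solutions.*

**Proof.** (i) Take $f$ from Theorem 1 with integer $b_i$. Write $a_i=p_i/q$ with a common denominator $q$, and put $P(x,y)=\sum c_ix^{p_i}y^{b_i}$. Then $P(x,1-x^q)=f(x^q)$. On the curve $y=1-x^q$, the Jacobian of (6) equals

$$qx^{q-1}P_y-P_x=-\frac{d}{dx}f(x^q).$$

So every simple zero of $f$ in $(0,1)$ gives a nondegenerate positive solution.

(ii) Fix $n$ so large that $(M-1)/2\ge4Kn$ in (WS). Normalize the configuration and choose the signs as in the proof of Theorem 1. Let $q$ be a common denominator of the $a_i$.

For $m\ge2n$, form $J=\lfloor m/(2n)\rfloor$ translates

$$\ell_i(s-jD),\qquad I_i+jD,\qquad s_k+jD,\qquad j=0,\dots,J-1,$$

and give each copy the same signs. Since $0<a_i<1$, we have

$$\ell_i(s)-\operatorname{dist}(s,I_i)\to-\infty\qquad\text{as } |s|\to\infty.$$

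Thus, for large $D$, the copies are disjoint and their union satisfies (4). Translation leaves the exponents $a_i$ unchanged.

The corresponding function (5) has at most $m$ terms and at least $4KnJ\ge Km$ sign changes. Make its zeros simple as before, and apply the substitution in (i). ∎

We now return to recovery of the quantile function. Let $\mathcal C$ be the class of distributions supported on an interval, of unspecified position, and having a density between 1 and 2 on that interval. Call $F\in\mathcal C$ *recoverable* from a given list of functionals (1) if no other member of $\mathcal C$ gives them the same values. Call $F$ a *histogram with $N$ bins* if its support splits into $N$ nondegenerate intervals on which the density alternates between the values 1 and 2.

**Theorem 3.** *Let $m\ge2$.*

(i) *If $F\in\mathcal C$ is recoverable from $m$ functionals (1), then it is a histogram with at most $Z(m)$ bins.*

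(ii) *If all ranks are integers, the largest possible number of bins is exactly $2m-2$.*

(iii) *For all sufficiently large $m$ and every $\delta\in(0,1)$, some histogram with at least $c\,m\,\alpha(m)$ bins is recoverable from at most $m$ functionals (1) whose ranks lie within $\delta$ of 1 or 2.*

**Proof.** The reduction to sign changes is the classical duality of Markov's moment problem [14]. The members of $\mathcal C$ are exactly the distributions with

$$Q(t)=Q(0)+\int_0^t\rho(u)\,du,\qquad \tfrac12\le\rho\le1.$$

Let $\mu_1,\dots,\mu_m$ be the given functionals, let $\beta_i$ be their beta densities, and put $S_i(t)=\int_t^1\beta_i$. Then

$$\mu_i=Q(0)+\int_0^1\rho S_i.$$

Suppose that

$$H=\sum_i\gamma_iS_i\not\equiv0,\qquad \sum_i\gamma_i=0. \tag{7}$$

Then $\sum\gamma_i\mu_i=\int\rho H$. Since $H$ is analytic on $(0,1)$, this integral has a unique maximizer up to null sets: $\rho=1$ where $H>0$, and $\rho=1/2$ where $H<0$. A distribution with this $\rho$ is recoverable, because the data determine $\rho$, and then $\mu_1$ determines $Q(0)$.

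If $H$ has $N-1$ sign changes, this distribution is a histogram with $N$ bins. Since $H(0)=H(1)=0$, the derivative $H'=-\sum\gamma_i\beta_i$ has at least $N$ sign changes. Hence $N\le Z(m)$, and $N\le2m-2$ for integer ranks.

Conversely, let $F$ be recoverable. After discarding redundant functionals, we may assume that the $\beta_i$ are linearly independent. At least two remain, since a single value can always be matched by a shift. The vectors

$$y(\rho)=\Big(\int_0^1\rho\,(S_i-S_1)\Big)_{i\ge2},\qquad \tfrac12\le\rho\le1,$$

form a convex set.

Suppose that the vector of $F$ is interior to this set. It then equals $y(\rho^*)$ for some $\rho^*=\tfrac34\theta+(1-\theta)\tilde\rho$, with $0<\theta<1$ and $\tfrac12\le\tilde\rho\le1$. The function $\rho^*$ is bounded away from $1/2$ and $1$. We can add to it any small multiple of a nonzero bounded function orthogonal to all the $S_i$, and choose $Q(0)$ to match $\mu_1$. This gives infinitely many members of $\mathcal C$ with the same data, a contradiction.

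The vector of $F$ therefore lies on a supporting hyperplane, so its $\rho$ maximizes $\int\rho H$ for some $H$ of the form (7). This proves (i) and the upper bound in (ii).

To attain that bound, take $S_m(t)=1-t$, which corresponds to $r=n=1$. For $i<m$, take integer ranks $r_i$ with $r_i/n\to t_i=(2i-1)/(2m-2)$ as $n\to\infty$. Away from the points $t_i$,

$$H(t)=\frac1{m-1}\sum_{i<m}S_i(t)-S_m(t)\;\longrightarrow\;t-\frac{\#\{i:t_i<t\}}{m-1}.$$

The limit has alternating signs on $2m-2$ consecutive intervals. For large $n$, this $H$ gives $2m-2$ bins.

For (iii), take $f$ from Theorem 1 with at most $\lfloor m/2\rfloor$ terms and with integer sums $a_i+b_i$. Put $H(t)=tf(t)$. Then $H(0)=H(1)=0$, and

$$H'(t)=\sum_ic_i\big\{(a_i+1)\,t^{a_i}(1-t)^{b_i}-b_i\,t^{a_i+1}(1-t)^{b_i-1}\big\}.$$

These terms are multiples of the beta densities in (1), with integer sample sizes $a_i+b_i+1$ and ranks $1+a_i$ and $2+a_i$. So $H$ has the form (7) with at most $m$ functionals, and it has at least $c\,m\,\alpha(m)$ sign changes. ∎

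The last theorem shows that cancellation between kernels is necessary for superlinear growth, and it determines how far the construction (5) can go. Write $f=f_1+\dots+f_m$, where each *block* $f_j\not\equiv0$ is a sum of kernels. Let $V$ be the total variation of

$$g=\frac{f_1+\dots+f_m}{|f_1|+\dots+|f_m|}$$

on the subset of $(0,1)$ where the denominator is positive.

We say that $f$ has $N$ *$\epsilon$-stable* sign changes if it alternates in sign at $N+1$ points where $|g|\ge\epsilon$. These sign changes survive relative errors smaller than $\epsilon$ in the blocks. Clearly $N\le V/(2\epsilon)$.

**Theorem 4.** *For $m\ge2$ and arbitrary real exponents, the following bounds hold.*

(i) *If every block is a single kernel, then $V\le4(m-1)$.*

(ii) *If every block is a multiple of some $x^aw(x;b,b')$ with $b'\ge b+1$, then $V\le Cm\,\alpha(m)$. For each fixed $\epsilon\in(0,1)$, the largest number of $\epsilon$-stable sign changes of such sums has exact order $m\,\alpha(m)$.*

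(iii) *If every block has at most $k$ kernels, with $k$ fixed, then $V=O_k(m\log^*m)$.*

**Proof.** Fix points $x_0<\dots<x_N$ in the domain of $g$. We use the standard representation of probabilities by competing exponential variables.

Suppose that the random scores $Y_j(x)$ are independent in $j$, and that $1/Y_j(x)$ is exponential with rate $|f_j(x)|$. Put $Y_j(x)=0$ when $f_j(x)=0$. The index $J(x)$ of the largest score equals $j$ with probability $|f_j(x)|/\sum_i|f_i(x)|$. Therefore $g(x)=E\operatorname{sgn}f_{J(x)}(x)$, and

$$\sum_{\nu=1}^N|g(x_\nu)-g(x_{\nu-1})|\le2\,ER, \tag{8}$$

where $R$ is the number of changes in the sequence $\operatorname{sgn}f_{J(x_\nu)}(x_\nu)$. In the constructions below, ties for the maximum at the fixed points have probability zero.

A difference of two positive kernels has at most two sign changes. Indeed, the logarithm of their ratio is either constant or has at most one critical point.

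(i) Take $Y_j=|f_j|/E_j$, with independent standard exponential variables $E_j$. After equal neighbours are merged, the sequence $J(x_\nu)$ has no alternation of length four. By (3), $R\le2m-2$, and (8) gives the claim.

(iii) Use the same scores, and record which of the $2m$ functions $\pm f_j/E_j$ is largest at each $x_\nu$. This record determines $\operatorname{sgn}f_{J(x_\nu)}(x_\nu)$. The difference of any two of these functions has at most $Z(2k)$ sign changes. Hence $R\le\lambda_{Z(2k)}(2m)$, and (3) applies.

(ii) For a block $f_j=\gamma x^aw(x;b,b')$, put $d=b'-b\ge1$ and write $|f_j|=\kappa_j\varphi_j$, where

$$\kappa_j(x)=|\gamma|\,x^a(1-x)^b\min(dx,1),\qquad \varphi_j(x)=\frac{1-(1-x)^d}{\min(dx,1)}.$$

The function $\kappa_j$ is a single kernel on each side of $1/d$. The function $\varphi_j$ is nonincreasing to the left of $1/d$, by concavity of its numerator, and nondecreasing to the right. Moreover, $1/2<1-e^{-1}\le\varphi_j\le1$.

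For each $j$, take an independent unit-rate Poisson process with arrival times $E_{j1}<E_{j2}<\dots$, carrying independent uniform marks in $(0,1)$. Call an arrival *active at $x$* if its mark is at most $\varphi_j(x)$. Let $Y_j(x)$ be the maximum of $\kappa_j(x)/E_{jl}$ over the active arrivals. The first active arrival time is exponential with rate $\varphi_j(x)$, so $Y_j(x)$ has the required law.

An arrival with mark at most $1/2$ is active everywhere, so all later arrivals of the same process may be discarded. The total number $L$ of remaining arrivals is a sum of $m$ geometric variables with mean 2. In particular, $EL=2m$ and $EL^3\le Cm^3$.

Split each remaining function $\kappa_j/E_{jl}$ at $1/d$. This gives a *left* kernel, active on an interval beginning at 0, and a *right* kernel, active on an interval ending at 1. Either interval may be empty.

Consider the largest active left kernel at the points $x_\nu$. If two left kernels alternated five times in this sequence, both would be active at the first four of these points. Their difference would then have three sign changes, which is impossible. So the largest active left kernel changes at most $\lambda_3(L)$ times, counting its possible disappearance. The same bound holds for right kernels.

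The points thus split into at most $2\lambda_3(L)+1$ runs on which both candidates are fixed. Within each run, the overall winner changes at most twice. Every block has constant sign, so $R\le6\lambda_3(L)+2$. By (3),

$$E\lambda_3(L)\le C\big\{\alpha(m^2)\,EL+E[L^2;\,L>m^2]\big\}\le C\big\{2m\,\alpha(m^2)+m^{-2}EL^3\big\}=O(m\,\alpha(m)).$$

Together with (8), this proves the upper bound.

For the lower bound, use (5) with $m$ blocks. Lemma 1 gives $g(x_k)\to\varepsilon_{i_k}$ as $T\to\infty$. So, for large $T$, the $c\,m\,\alpha(m)$ sign changes constructed there are $\epsilon$-stable. ∎

Theorem 4 does not control cancellation among an unbounded number of kernels. For the unrestricted problem, the bounds are now

$$c\,m\,\alpha(m)\le Z(m)\le Cm^3,$$

and the exact order remains open.

## Examples

**Example 1.** Two positive kernels can exchange the lead at most twice. Two of the blocks in (5) can exchange it three times, which is the pattern exploited in (WS).

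In Lemma 1, take $T=\log10$, $\ell_1=0$ on $[2,14]$, and $\ell_2(s)=(10-s)/4$ on $[6,18]$. Then

$$\psi_1(x)=w(x;10^2,10^{14}),\qquad \psi_2(x)=10^{5/2}x^{1/4}w(x;10^6,10^{18}).$$

**Table 1: Values of the two blocks, to three decimal places.**

| $x$ | $10^{-4}$ | $10^{-8}$ | $10^{-12}$ | $10^{-16}$ |
|---|---|---|---|---|
| $\psi_1(x)$ | 0.990 | 1.000 | 1.000 | 0.010 |
| $\psi_2(x)$ | 0.000 | 3.131 | 0.316 | 0.032 |
| larger block | 1 | 2 | 1 | 2 |

The parameters are already large here, and $\alpha$ grows extremely slowly. Theorems 1–3 exclude a linear bound, but they make no claim about numerical performance at ordinary sample sizes.

**Example 2.** Replace $(1-x)^b$ by $e^{-bx}$ in the definition of the window. All three estimates in the proof of Lemma 1 remain valid, and so does the proof of Theorem 1. Hence, for large $m$, a linear combination of $m$ gamma densities can also have $c\,m\,\alpha(m)$ sign changes. The linear crossing bound for normal densities, which is used in [6] to identify normal mixtures from their moments, therefore has no counterpart for the beta or gamma families with unrestricted shape parameters.
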